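# On the Optimal Order of Convergence of the Newton Powerball Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Powerball method raises each entry of the gradient to a power $\gamma\in(0,1)$. Its continuous versions reach the minimizer in finite time, and Yuan, Li, Liu and Tomlin asked how much of this survives discretization. We settle the question for the Newton Powerball method near the minimizer of a strongly convex function whose Hessian is Lipschitz at that point.

If the entries of the initial gradient are small and of comparable magnitude, step sizes fixed in advance give error $\exp(-\Omega(\tau^k))$ after $k$ steps. Here $\tau=(8/5)^{1/3}\approx1.17$, for every $\gamma$ and every dimension. This worst-case order is optimal among predetermined step sizes, already in dimension one. If the dimension may grow with $k$, it is optimal among all step sizes. Without comparability, the best dimension-free rate is linear, and we compute it exactly. Under an analogous starting condition, the same steps give order $\tau$ to the gradient Powerball method when the Hessian at the minimizer is diagonal.

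*Keywords:* Powerball method, Step size schedules, Superlinear convergence, Lower bounds

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be strongly convex and $C^2$, with minimizer $x^\star$. Fix $\gamma\in(0,1)$ and let $\sigma(z)=\operatorname{sign}(z)|z|^\gamma$ act on vectors entry by entry. Yuan et al. (2016) introduced the Newton and gradient Powerball methods. With step sizes $\alpha_k$, these are respectively

$$x(k+1)=x(k)-\alpha_k\nabla^2f(x(k))^{-1}\sigma(\nabla f(x(k))),\tag{1.1}$$

$$x(k+1)=x(k)-\alpha_k\,\sigma(\nabla f(x(k))).\tag{1.2}$$

They showed that both underlying differential equations converge in finite time. In discrete time they proved a linear rate for (1.2) and no rate for (1.1). Their Remark 3 asks, among other things, for a rate that reflects finite-time convergence and shows the role of $\gamma$.

The related guarantees that we know for strongly convex functions are linear, such as those for sign descent (Balles et al., 2020; Leplat et al., 2025). Constant steps cause oscillation around the minimizer (Efimov et al., 2017; Lu et al., 2026). Implicit schemes can retain finite-time convergence, but they change the iteration (Polyakov et al., 2019). For ordinary gradient descent, predetermined step sizes can improve the linear rate (Young, 1953; Altschuler and Parrilo, 2025). They cannot make it superlinear, even on scalar quadratics whose curvature ranges over an interval.

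We show that a power $\gamma\in(0,1)$ lets predetermined steps converge superlinearly, and we find the limit of this effect. Call a start *comparable* if the ratio between the largest and smallest gradient magnitudes is bounded. The best local error that (1.1) can guarantee after $k$ steps, uniformly in the dimension, is as follows.

| Objective | Start | Best worst-case error |
|---|---|---|
| Hessian Lipschitz at $x^\star$ | comparable | $\exp(-\Theta(\tau^k))$, $\tau=(8/5)^{1/3}$ |
| quadratic | comparable | $\exp(-\Theta(2^k))$ |
| either | arbitrary | $\Theta(\mu^k)$, with $\mu$ given by (4.1) |

The lower bounds hold even for step sizes chosen with full knowledge of $f$ and $x(0)$.

Two ideas have precedents. Composing scalar maps to compress an interval towards a point is the principle of Newton–Schulz iterations and their optimized forms (Amsel et al., 2025). Keeping track of all functions consistent with the past iterates is a classical way to bound orders of convergence (Brent et al., 1973).

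Section 2 explains the mechanism through a scalar map. Section 3 gives the matching bounds, Section 4 varies the assumptions, and Section 5 discusses what is left open. The proofs are in the appendices.

## 2. Intuition from a Scalar Map

Throughout, $\|\cdot\|$ is the maximum norm or the operator norm it induces. Put

$$A=\nabla^2f(x^\star),\qquad p=\frac1{1-\gamma},\qquad\beta=\frac{1-\gamma}{\gamma},\qquad K=\frac{40}{\gamma^2(1-\gamma)}.$$

For the Newton method (1.1), let $W=I$. **For the gradient method (1.2) we always assume that $A$ is diagonal**, and let $W=A^p$. We measure the error by

$$u(x)=W^{-1}\nabla f(x),\qquad u(k)=u(x(k)).$$

**Definition 1.** *Let $E(x)=W^{-1}\nabla^2f(x)A^{-1}W$. The function $f$ is $M$-regular if $\|E(x)-I\|\le M\|u(x)\|$ whenever $M\|u(x)\|\le1/2$.*

If $\|\nabla^2f(x)-A\|=O(\|x-x^\star\|)$ near $x^\star$, then $f$ is $M$-regular for all large $M$. This is the usual hypothesis for quadratic convergence of Newton's method (Ortega and Rheinboldt, 1970). Quadratics are $0$-regular.

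Up to a second-order error, both methods apply the scalar map $\psi_\alpha(z)=z-\alpha\sigma(z)$ to every entry of $u$.

**Proposition 1.** *Let $f$ be $M$-regular, and let $\rho>0$ satisfy $M\rho\le\gamma/20$. If $\|u(k)\|\le2\rho$ and $0\le\alpha_k\le\rho^{1-\gamma}/\gamma$, then*

$$\|u(k+1)-\psi_{\alpha_k}(u(k))\|\le\min(1,\beta)\,KM\rho^2.$$

If all entries of $u$ had the same magnitude, one step would nearly remove them all. The magnitudes can be brought together by placing them at the critical point of $\psi_\alpha$.

**Definition 2.** *A vector $u$ is $(\rho,\delta)$-balanced if $\big||u_i|-\rho\big|\le\delta\rho$ for all $i$. We call $\rho$ the scale and $\delta$ the spread.*

**Proposition 2.** *Let $f$ be $M$-regular, $M\rho\le\gamma/20$, and let $u(k)$ be $(\rho,\delta)$-balanced with $\delta\le1/2$.*

*(a) After the **equalizing step** $\alpha_k=\rho^{1-\gamma}/\gamma$, the vector $u(k+1)$ is $(\beta\rho,\ \delta^2+KM\rho)$-balanced.*

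*(b) After the **shrinking step** $\alpha_k=(1-\theta)\rho^{1-\gamma}$, where $0\le\theta<1$, every $|u_i(k+1)|$ is within $(\delta+KM\rho)\rho$ of $\theta\rho$.*

For example, take a quadratic and $\gamma=1/2$. Five steps of size $2$, followed by one of size $1$, bring every magnitude in $[0.01,1]$ below $10^{-8}$.

A heuristic count now suggests the value of $\tau$. For $M>0$, the spread at scale $\rho$ cannot be pushed below order $\rho$. Shrinking to scale $\rho^q$ then leaves spread $\rho^{2-q}$. A further $j$ equalizing steps reduce the spread to $\rho^q$ if $2^j(2-q)\ge q$. A cycle of $j+1$ steps therefore raises the scale to the power

$$q_j=\frac{2^{j+1}}{2^j+1}.\tag{2.1}$$

The gain per step, $q_j^{1/(j+1)}$, is largest at $j=2$, where it equals $\tau$.

## 3. Convergence Analysis

For $R\ge2$, let $J=\lceil\log_{1/\gamma}\log_2R\rceil$. The schedule starts with $J+O(1)$ equalizing steps. It then repeats the cycle *shrink, equalize, equalize*. Appendix B specifies it and proves the following bound.

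**Theorem 1.** *There are $c,C>0$, depending only on $\gamma$, with the following property. For all $r>0$ and $R\ge2$ there are positive step sizes, depending only on $(\gamma,r,R)$, such that*

$$\|u(k)\|\le Cr\,(\log R)\exp\!\big(-c\,\tau^{\,k-J}\big)\qquad\text{for all }k\ge0$$

*whenever $f$ is $M$-regular, $MrR\le c$, and $r/R\le|u_i(0)|\le r$ for all $i$. This holds in every dimension for (1.1), and for (1.2) when $A$ is diagonal.*

No other steps do better, including long and negative ones. The proof is in Appendices C and D.

**Theorem 2.** *Let $M,r>0$. There is $C=C(\gamma,M,r)$ such that the following hold for the method (1.1) and every $k\ge1$.*

*(a) For every $(\alpha_0,\dots,\alpha_{k-1})\in\mathbb R^k$ there are an $M$-regular $f\in C^\infty(\mathbb R)$ with $\frac12\le f''\le\frac32$ and a start with $r/2\le|u(0)|\le r$ such that*

$$\|u(k)\|>r\exp(-C\tau^k).\tag{3.1}$$

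*(b) There are a dimension $n$, a separable $M$-regular $f\in C^\infty(\mathbb R^n)$ with $\frac12I\preceq\nabla^2f\preceq\frac32I$, and a start with $r/2\le|u_i(0)|\le r$ for all $i$, such that (3.1) holds for all $(\alpha_0,\dots,\alpha_{k-1})\in\mathbb R^k$ simultaneously.*

**Remark 1.** Fix $M>0$, $r$ and $R$ as in Theorem 1. The worst-case number of steps that (1.1) needs for accuracy $\varepsilon$, over all dimensions, is $\log_\tau\log(1/\varepsilon)+O(1)$. The leading term is about $4.42$ times the $\log_2\log(1/\varepsilon)$ of Newton's method, however close $\gamma$ is to $1$. Part (b) covers every line search. It also rules out termination in a number of steps independent of the dimension.

**Remark 2.** The starting condition excludes few points. For small $Mr>0$ we may take $R=c/(Mr)$. The excluded vectors $u(0)$ then occupy at most a fraction $nMr/c$ of the cube $\|u\|\le r$.

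**Remark 3.** The method (1.2) uses no Hessian, memory or line search, and the schedule does not involve the individual curvatures $A_{ii}$. These are absorbed by the change of variables $W=A^p$, which has no analogue at $\gamma=1$.

## 4. Variants of the Problem

### 4.1. Lipschitz Hessians and the gradient method

The Hessians in Theorem 2 are Lipschitz at the minimizer but may oscillate quickly elsewhere. Suppose that a schedule never increases the error by more than a fixed factor. Then the same bound holds for globally Lipschitz Hessians, and for both methods.

Let $\mathcal L$ consist of the one-dimensional pairs $(f,x(0))$ such that $f'(0)=0$, $f''(0)=1$, $\frac12\le f''\le\frac32$, $f''$ is $M$-Lipschitz, and $r/2\le x(0)\le r$.

**Theorem 3.** *Let $M,r>0$ and $B\ge1$, and consider (1.1) or (1.2). Suppose that $\alpha_0,\dots,\alpha_{k-1}$ give $|x(t+1)|\le B|x(t)|$ for all $t<k$ and all pairs in $\mathcal L$. Then some pair in $\mathcal L$ has $|x(k)|\ge r\exp(-C\tau^k)$, where $C=C(\gamma,M,r,B)$.*

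The proof is in Appendix E. For small $Mr$ the bound is attained. Indeed, the pairs in $\mathcal L$ are $2M$-regular with $r/4\le|u(0)|\le3r/2$, so Theorem 1 applies with $R=6$. Its schedule keeps the error within constant factors of a scale that grows by at most $\max(1,\beta)$ per step. It therefore meets the hypothesis with some $B=B(\gamma)$.

### 4.2. Quadratic functions

**Theorem 4.** *(a) Let $f$ be quadratic, $r/R\le|u_i(0)|\le r$ for all $i$, and $k>J$. Then $k-1$ equalizing steps from scale $r$, followed by a shrinking step with $\theta=0$, give*

$$\|u(k)\|\le r\beta^{k-1}\,2^{-2^{k-1-J}}.$$

*(b) For each $k\ge1$ there are $n$ and $x(0)\in[r/2,r]^n$ such that, for $f(x)=\frac12\sum_ix_i^2$, all step sizes leave $\|u(k)\|>r\exp(-C2^k)$. Here $C=C(\gamma,r)$.*

Consider a diagonal quadratic with curvatures in $[m,L]$, and let $\kappa=L/m\ge2$. Suppose the entries of $x(0)-x^\star$ have magnitudes in $[1/R_0,1]$, with $R_0\ge2$. For (1.2) we have $u_i=A_{ii}^{-\gamma p}(x_i-x_i^\star)$, so (a) applies with $r=m^{-\gamma p}$ and $R=R_0\kappa^{\gamma p}$. The gradient Powerball method thus reaches $\|x(k)-x^\star\|\le\varepsilon$ in

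$$O_\gamma\big(\log\log(\kappa R_0/\varepsilon)\big)$$

predetermined steps. On the same class, gradient descent with the best predetermined steps needs order $\sqrt\kappa\log(1/\varepsilon)$ (Young, 1953).

### 4.3. Arbitrary starting points

Let $\mu\in(0,1)$ be the unique solution of

$$\mu^{1-\gamma}=\gamma^\gamma(1-\gamma)^{1-\gamma}(1-\mu).\tag{4.1}$$

**Theorem 5.** *(a) There are $c,C>0$, depending only on $\gamma$, such that the following holds when $Mr\le c$. Some step sizes depending only on $(\gamma,M,r)$ give $\|u(k)\|\le(1+CMr)\mu^kr$ for all $k$, all $M$-regular $f$, and all starts with $\|u(0)\|\le r$.*

*(b) For each $k\ge1$ and $0<\varepsilon<\mu^kr$ there are $n$ and $x(0)\in[0,r]^n$ such that, for $f(x)=\frac12\sum_ix_i^2$, all step sizes leave $\|u(k)\|>\varepsilon$.*

For $\gamma=1/2$ we get $\mu=3-2\sqrt2$. As $\gamma\to0$, the rate tends to $1/2$, the optimal factor for locating the minimizer of a spherical quadratic from gradient signs (Anikin et al., 2026). Theorems 4 and 5 are proved in Appendix F.

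**Remark 4.** On $f(x)=\frac12\sum_ix_i^2$, gradient differences equal iterate differences, so an L-BFGS matrix initialized at $I$ remains $I$. Theorems 4(b) and 5(b) therefore also hold for the L-BFGS Powerball method of Yuan et al. (2016).

## 5. Discussion

Uniformly in the dimension, finite-time convergence of the Newton Powerball flow does not survive discretization. From comparable starts it is replaced by convergence of order exactly $(8/5)^{1/3}$. From arbitrary starts it is replaced by the linear rate $\mu$.

The results assume exact arithmetic and, except for quadratics, are local. They do not explain the early speedup that Yuan et al. observed with backtracking. We have not determined the best order for adaptive steps in a fixed dimension, or whether the growth condition in Theorem 3 can be removed.

## Appendix A. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $y(t)=x(k)+t(x(k+1)-x(k))$ for $t\in[0,1]$. Then

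$$\frac{d}{dt}u(y(t))=-\alpha_kG(t)\,\sigma(u(k)).$$

For (1.1), $G(t)=E(y(t))E(x(k))^{-1}$. For (1.2), $G(t)=E(y(t))$, because $\sigma(Wu)=W^\gamma\sigma(u)$ and $W^\gamma=A^{-1}W$.

We have $\alpha_k\|\sigma(u(k))\|\le2\rho/\gamma$. As long as $M\|u(y(t))\|\le1/2$, regularity gives $\|G(t)\|\le3$, and so $\|u(y(t))\|\le8\rho/\gamma$. Since $8M\rho/\gamma<1/2$, these bounds persist on all of $[0,1]$. Therefore

$$\|G(t)-I\|\le2M(8\rho/\gamma+2\rho)\le20M\rho/\gamma.$$

Integration bounds the error by $40M\rho^2/\gamma^2=(1-\gamma)KM\rho^2$. Finally, $1-\gamma\le\min(1,\beta)$. □

*Proof of Proposition 2.* For the equalizing step,

$$\psi_{\alpha_k}(\rho t)=-\beta\rho\,\phi(t),\qquad\phi(t)=\frac{t^\gamma-\gamma t}{1-\gamma}.$$

The function $\phi$ is concave, with $\phi(1)=1$ and $\phi'(1)=0$. For $t\ge1/2$ we have $|\phi''(t)|\le\gamma2^{2-\gamma}\le2$. Hence

$$0\le1-\phi(t)\le(t-1)^2\ \text{ on }[\tfrac12,\tfrac32],\qquad t^\gamma\le\phi(t)\le1\ \text{ on }[0,1],\tag{A.1}$$

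where the last lower bound uses $t\le t^\gamma$.

For the shrinking step, $\psi_{\alpha_k}(\rho t)/\rho=t-(1-\theta)t^\gamma$. This equals $\theta$ at $t=1$, and its derivative lies in $[0,1]$ for $t\ge1/2$. Since $\psi_{\alpha_k}$ is odd, both claims follow from Proposition 1. □

## Appendix B. Proof of Theorem 1

*Constants.* Let $h=(128/\beta^2)^{1/5}$ and $D=(\beta^2h)^{5/3}$. For $\epsilon>0$, put

$$\theta=h\epsilon^{3/5},\qquad\eta=2\epsilon/\theta=2\epsilon^{2/5}/h.$$

Choose $\epsilon_0\in(0,1/2]$ such that every $\epsilon\le\epsilon_0$ satisfies

$$\theta<1,\qquad\eta\le\tfrac12,\qquad\theta\epsilon\le\eta^2,\qquad D\epsilon\le e^{-1}.$$

By (A.1), the iterates of $\phi$ converge to $1$ uniformly on $[2^{-p-1},3/2]$. By uniform continuity, there are an integer $J'$ and $\nu_0\in(0,1/4]$ with the following property. Every sequence starting in this interval with $|t_{j+1}-\phi(t_j)|\le\nu_0$ stays in $(0,3/2]$ for $j\le J'$ and has $|t_{J'}-1|\le\epsilon_0$. All these constants depend only on $\gamma$.

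*Initial phase.* For $0\le j<J+J'$, take the equalizing step at scale $\rho_j=\beta^jr$. Since $\beta<1/\gamma$, for $j\le J+J'$ we have

$$\rho_j\le\rho_{\max}:=\gamma^{-J'-1}r\log_2R.$$

Put $\nu=KM\rho_{\max}$. The hypothesis $MrR\le c$ gives $\nu=O_\gamma(c\,R^{-1}\log R)$. We can thus choose $c=c(\gamma)$ so that

$$\nu\le\min\{\nu_0,\ 2^{-p}R^{-\gamma},\ \epsilon_0,\ \beta\epsilon_0/2\},\qquad\max(1,\beta)M\rho_{\max}\le\gamma/20.$$

The second inequality makes Propositions 1 and 2 available at every scale used below.

Let $t_j=|u_i(j)|/\rho_j$. As long as these ratios are at most $3/2$ for all $i$, Proposition 1 gives $|t_{j+1}-\phi(t_j)|\le\nu$. We claim that

$$m_j:=2^{-p}R^{-\gamma^j}\le t_j\le3/2\qquad(0\le j\le J).$$

This holds for $j=0$. The upper bound propagates because $\phi\le1$. If $t_j\le1$, then $t_{j+1}\ge m_j^\gamma-\nu=2m_{j+1}-\nu\ge m_{j+1}$. If $t_j>1$, then $t_{j+1}\ge3/4-\nu\ge1/2\ge m_{j+1}$. This proves the claim.

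Since $m_J\ge2^{-p-1}$, the vector $u(J+J')$ is $(\bar\rho,\epsilon_0)$-balanced, where $\bar\rho=\rho_{J+J'}$.

*Cycles.* Suppose $u$ is $(\rho,\epsilon)$-balanced, with $\epsilon\le\epsilon_0$ and $\rho=\bar\rho\,\epsilon/\epsilon_0$. Then $KM\rho\le\omega\epsilon$, where $\omega=\min(1,\beta/2)$. Take a shrinking step with the above $\theta$, and then two equalizing steps. By Proposition 2, the resulting vectors are balanced with the successive parameters

$$(\theta\rho,\ \eta),\qquad(\beta\theta\rho,\ 2\eta^2),\qquad(\beta^2\theta\rho,\ 4\eta^4+\omega\beta\theta\epsilon).$$

Set $\epsilon^+=\beta^2\theta\epsilon=\beta^2h\epsilon^{8/5}$. The choice of $h$ gives $4\eta^4=\epsilon^+/2$, and $\omega\le\beta/2$ gives $\omega\beta\theta\epsilon\le\epsilon^+/2$. The last vector is therefore $(\bar\rho\,\epsilon^+/\epsilon_0,\ \epsilon^+)$-balanced. Moreover $D\epsilon^+=(D\epsilon)^{8/5}<D\epsilon$, so the cycle can be repeated. All its step sizes are determined by $(\gamma,r,R)$.

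After $j$ cycles, $D\epsilon\le\exp(-\tau^{3j})$. For $k=J+J'+3j+l$ with $l\in\{0,1,2\}$, this gives

$$\|u(k)\|\le C\rho_{\max}\exp(-\tau^{k-J-J'-2}).$$

For $k<J+J'$ we have $\|u(k)\|\le\frac32\rho_{\max}$. The theorem follows after adjusting $c$ and $C$. □

## Appendix C. Three Lemmas on Intervals

For a compact interval $I$ of positive length, write $\ell=|I|$ and $s=\max_{z\in I}|z|$, so that $\ell\le2s$. Given a step size $\alpha$, put $\lambda=|\alpha|s^{\gamma-1}$. A subscript $t$ refers to $I_t$ and $\alpha_t$.

The first lemma shows that a step cannot sharply reduce both the length of an interval and its scale.

**Lemma 1.** *There is $c=c(\gamma)>0$ such that, for every $I$ and every $\alpha\in\mathbb R$, one of the following holds:*

*(a) $|\psi_\alpha(I)|\ge c(1+\lambda)\ell$;*

*(b) $c\le\lambda\le1/c$, $\ \max_I|\psi_\alpha|\ge cs$, and $|\psi_\alpha(I)|\ge c\ell^2/s$.*

*Proof.* By oddness we may assume $s\in I$. Let $I'=[s-\ell/4,s]$, which lies in $I\cap[s/2,s]$. With $v(z)=\alpha\gamma z^{\gamma-1}$, we have on $I'$

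$$\psi_\alpha=z(1-v/\gamma),\qquad\psi_\alpha'=1-v,\qquad\psi_\alpha''=(1-\gamma)v/z.$$

Suppose $|1-v|\ge(1-\gamma)/2$ throughout $I'$. Then $\psi_\alpha'$ has constant sign on $I'$, and

$$1+\gamma\lambda\le1+|v|\le2+|1-v|\le(1+4p)|\psi'_\alpha|.$$

This gives (a).

Otherwise, some $z_0\in I'$ has $(1+\gamma)/2<v(z_0)<3/2$. Then $|\psi_\alpha(z_0)|\ge\beta s/4$. Since $v$ varies by at most a factor $2$ on $I'$, we have $1/4\le v\le3$ there. This bounds $\lambda=v(s)/\gamma$ above and below, and gives $\psi_\alpha''\ge(1-\gamma)/(4s)$ on $I'$. The oscillation of $\psi_\alpha$ on $I'$ is at least $\frac18|I'|^2\min_{I'}\psi_\alpha''$, so (b) holds. □

**Lemma 2.** *Let $I_0,\dots,I_k$ be compact intervals of positive length, and let $Q\ge1$. Suppose that for all $t<k$:*

1. *$Q^{t+1}\ell_{t+1}\ge|\psi_{\alpha_t}(I_t)|$ and $Q^{t+1}s_{t+1}\ge\max_{I_t}|\psi_{\alpha_t}|$;*
2. *$s_{t+1}\le Q(1+\lambda_t)s_t+\ell_{t+1}$;*
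3. *$Q^{t+1}\ell_{t+1}\ge\min(\lambda_t,1)\,s_t\min(s_t,1)$.*

*Then $s_k\ge\exp(-C\tau^k)$, where $C=C(\gamma,Q,I_0)$. Under conditions 1 and 2 alone, $s_k\ge\exp(-C2^k)$.*

*Proof.* Define the nonnegative numbers

$$a_t=\max\{0,\log(1/s_t)\},\qquad b_t=\log(2s_t/\ell_t),\qquad P_t=a_t+b_t.$$

Then $P_t=\max\{b_t,\log(2/\ell_t)\}$ and $s_k\ge e^{-P_k}$. Write $e_t=C_0(t+1)$, with $C_0=C_0(\gamma,Q)$ sufficiently large. Condition 2 gives

$$e^{b_{t+1}}\le2+2Q(1+\lambda_t)s_t/\ell_{t+1}.\tag{C.1}$$

In case (a) of Lemma 1, condition 1 and (C.1) show that $b_t$ and $\log(2/\ell_t)$ each grow by at most $e_t$. Hence

$$P_{t+1}\le P_t+e_t.\tag{C.2}$$

In case (b), conditions 1 and 3 together with (C.1) give

$$a_{t+1}\le a_t+e_t,\qquad b_{t+1}\le2b_t+e_t,\qquad b_{t+1}\le a_t+e_t.\tag{C.3}$$

Only the last inequality uses condition 3. Without it we still have $P_{t+1}\le2P_t+2e_t$, which proves the second claim.

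For the first claim, label each step by a case of Lemma 1 that applies to it. Insert a dummy step of type (a) at time $-1$, with $P_{-1}=P_0$. Split the steps into blocks, each consisting of one step of type (a) followed by $j\ge0$ steps of type (b).

Consider a block from time $t$ to time $t'=t+j+1$. All its errors are at most $\bar e=C_0(t'+2)$. Let $(a,b)$ be the values after its first step, so that $a+b\le P_t+\bar e$ by (C.2). If $j\ge1$, then (C.3) gives

$$a_{t'}\le a+j\bar e,\qquad b_{t'}\le2^j(b+\bar e),\qquad b_{t'}\le a+j\bar e.$$

Average the two bounds on $b_{t'}$ with weights $w=2/(2^j+1)$ and $1-w$. Since $2-w=2^jw=q_j$, with $q_j$ as in (2.1), we obtain

$$P_{t'}\le q_j\big(P_t+(j+2)\bar e\big).$$

This also holds for $j=0$.

We next check that $q_j\le\tau^{j+1}$ for every $j$:

- $q_0=1$.
- $q_1=4/3<\tau^2$, because $(4/3)^3<(8/5)^2$.
- $q_2=\tau^3$.
- $q_3=q_1^2<\tau^4$.
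- $q_j<2<\tau^5$ for $j\ge4$.

Consequently,

$$\tau^{-t'}P_{t'}\le\tau^{-t}P_t+2C_0(t'+2)^2\tau^{-t'}.$$

The last terms have a bounded sum over the blocks. Hence $P_k\le C\tau^k$. □

The last lemma passes from predetermined steps to arbitrary ones. A *scalar instance* is a pair $(f,x(0))$ in dimension one with $x^\star=0$ and $f''(0)=1$.

**Lemma 3.** *Fix $k$ and $0<\varepsilon\le r$. Let $\mathcal S$ be a set of scalar instances containing $(x^2/2,z)$ for all $z\in[r/2,r]$. Suppose that for every $\alpha\in\mathbb R^k$ some member of $\mathcal S$ has $|u(k)|>\varepsilon$. Then a finite subset of $\mathcal S$ has the same property.*

*Proof.* Take the quadratic instances started at $2\cdot3^k+2$ equally spaced points of $[r/2,r]$. Let $\mathcal K\subset\mathbb R^k$ be the closed set of schedules for which all of them have $|u(k)|\le r$. We show that $\mathcal K$ is bounded.

Let $\alpha\in\mathcal K$ and $\Psi=\psi_{\alpha_{k-1}}\circ\dots\circ\psi_{\alpha_0}$. Each factor is at most three-to-one, so $|\Psi|=2r$ has at most $2\cdot3^k$ solutions. Some interval $I_0$ between neighbouring grid points contains none of them, and so $|\Psi|<2r$ on $I_0$.

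Put $I_{t+1}=\psi_{\alpha_t}(I_t)$. Then $s_{t+1}\le(1+\lambda_t)s_t$, and both cases of Lemma 1 give $\ell_{t+1}\ge c'(1+\lambda_t)\ell_t^2/s_t$. Thus $\ell_{t+1}/s_{t+1}\ge c'(\ell_t/s_t)^2$, and these ratios are bounded below independently of $\alpha$. It follows that $\ell_{t+1}\ge c''(1+\lambda_t)\ell_t$, with $c''>0$ independent of $\alpha$. Since $\ell_k\le4r$, all $\lambda_t$ are bounded. So are all $s_t$, and hence all $|\alpha_t|=\lambda_ts_t^{1-\gamma}$.

For each instance, the schedules with $|u(k)|>\varepsilon$ form an open set. Finitely many of these sets cover the compact set $\mathcal K$. The grid instances handle its complement. □

Given such a finite subset, give each instance its own coordinate and add the functions. The method acts separately on the coordinates of this *direct sum*. Hence $\|u(k)\|>\varepsilon$ for every schedule.

## Appendix D. Proof of Theorem 2

Fix the step sizes. Deleting zero steps leaves the final iterate unchanged and only decreases $k$, so assume there are none. Consider the recursion

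$$z_{t+1}=z_t-\frac{\alpha_t\sigma(z_t)}{1+\zeta_t},\qquad|\zeta_t|\le\tfrac12\min(M|z_t|,1),\qquad z_0\in[r/2,r].\tag{D.1}$$

The set $I_t$ of reachable values of $z_t$ is a compact interval. It satisfies $I_{t+1}\supseteq\psi_{\alpha_t}(I_t)$ and $s_{t+1}\le(1+2\lambda_t)s_t$. Varying $\zeta_t$ at a point with $|z_t|=s_t$ gives

$$\ell_{t+1}\ge\tfrac13\lambda_ts_t\min(Ms_t,1).$$

Lemma 2 applies with $Q$ depending only on $M$, so $s_k\ge\exp(-C\tau^k)$.

Every trajectory of (D.1) can be approximated by one whose points are distinct and nonzero. Indeed, the possible successors of $z$ form an interval whose endpoints depend continuously on $z$, and it has positive length when $z\ne0$. We can therefore perturb the points in order, avoiding finitely many values each time. Fix such a trajectory with $|z_k|>s_k/2$.

Take $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=0$, $\chi'(0)=1$ and $|\chi'|\le1$. Define $f$ by

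$$f'(x)=x+d\sum_{t<k}\zeta_t\,\chi\Big(\frac{x-z_t}{d}\Big).$$

For small $d>0$, the supports of the summands are disjoint and avoid $0$, and $|f'(x)|\ge|z_t|/2$ on the $t$-th support. Hence $x^\star=0$, $f''(0)=1$, and

$$|f''(x)-1|\le\min\{M|f'(x)|,\ 1/2\}\qquad\text{for all }x.\tag{D.2}$$

For $t<k$ we have $f'(z_t)=z_t$ and $f''(z_t)=1+\zeta_t$. The method (1.1) started at $z_0$ therefore produces $z_1,\dots,z_k$. Thus $|u(k)|\ge|z_k|/2>s_k/4$, which proves (a) after enlarging $C$.

For (b), apply Lemma 3 to the smooth scalar instances satisfying (D.2) and $r/2\le|u(0)|\le r$. A direct sum of these has $A=I$ and $\|\nabla^2f-I\|\le\min\{M\|\nabla f\|,1/2\}$, as required. □

## Appendix E. Proof of Theorem 3

Constants in this proof depend on $(\gamma,M,r,B)$. Put $w_t=1-2^{-t-1}$. Let $\mathcal L_t\subset\mathcal L$ be defined by the stricter conditions

$$\operatorname{Lip}(f'')\le w_tM,\qquad|f''-1|\le w_t/2,\qquad|x(0)-3r/4|\le w_tr/4.$$

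These sets are convex and increase with $t$. Let $I_t$ be the closure of the set of values of $x(t)$ over $\mathcal L_t$. It is an interval, and $s_t\le B^tr$.

We first show that, for some $c>0$,

$$\ell_{t+1}\ge c\,(2B^2)^{-t}s_t^2.\tag{E.1}$$

By induction $s_t>0$. Take a pair in $\mathcal L_t$ with $|x(t)|\ge s_t/2$. The growth condition gives $|x(j)|\ge d:=B^{-t}s_t/2$ for all $j\le t$. Note that $d\le r/2$.

Fix $\chi\in C_c^\infty(-1,1)$ equal to $1$ on $[-1/2,1/2]$. For a small constant $\epsilon$ and $|\theta|\le\epsilon2^{-t}d^2$, define

$$\tilde f'(x)=f'(x)-\chi(x/d)\big[f'(\theta)+(f''(\theta)-1)(x-\theta)\big].$$

Since $|\theta|\le d/2$, we have $\tilde f'(\theta)=0$ and $\tilde f''(\theta)=1$. On $[-d,d]$ the bracket is affine, with value and slope $O(|\theta|)$. So $\tilde f''-f''$ has supremum $O(|\theta|/d)$ and Lipschitz constant $O(|\theta|/d^2)$. Both are $O(\epsilon2^{-t})$, and so is $\theta$.

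For small $\epsilon$, the pair $(\tilde f(\cdot+\theta),\,x(0)-\theta)$ therefore belongs to $\mathcal L_{t+1}$. The modification vanishes near $x(0),\dots,x(t)$, so this pair has iterate $x(t+1)-\theta$ at time $t+1$. Varying $\theta$ proves (E.1).

Next, take any pair in $\mathcal L_t$. Both $f'(x)/x$ and $f''(x)$ lie in $[1/2,3/2]$ and equal $1+O(|x|)$. For either method,

$$|\alpha_t||x(t)|^\gamma\le3|x(t+1)-x(t)|\le3(B+1)|x(t)|,$$

and hence

$$|x(t+1)-\psi_{\alpha_t}(x(t))|\le C|\alpha_t||x(t)|^{1+\gamma}\le C's_t^2.$$

It follows that

$$|\psi_{\alpha_t}(I_t)|\le\ell_{t+1}+2C's_t^2,\qquad\max_{I_t}|\psi_{\alpha_t}|\le s_{t+1}+C's_t^2.$$

Together with (E.1) and $\ell_{t+1}\le2s_{t+1}$, these give condition 1 of Lemma 2 for a suitable $Q$. Condition 2 holds because $I_{t+1}$ contains a point of magnitude at most $Bs_t$. Condition 3 follows from (E.1). Lemma 2 now gives the theorem. □

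## Appendix F. Proofs of Theorems 4 and 5

*Proof of Theorem 4.* For a quadratic, the method applies $\psi_{\alpha_j}$ exactly. By (A.1), $J$ equalizing steps place the normalized magnitudes in $[R^{-\gamma^J},1]\subset[1/2,1]$. Each of the next $k-1-J$ steps squares the bound on the spread. Proposition 2(b) with $\theta=0$ then gives (a).

For (b), the intervals $I_0=[r/2,r]$ and $I_{t+1}=\psi_{\alpha_t}(I_t)$ satisfy conditions 1 and 2 of Lemma 2 with $Q=1$. Apply the second claim of that lemma, and then Lemma 3 to the quadratic instances. □

*Proof of Theorem 5.* For every real $\alpha$,

$$\max_{[0,1]}|\psi_\alpha|=\max\Big\{1-\alpha,\ \max_{0\le z\le1}(\alpha z^\gamma-z)\Big\}.$$

The first term decreases in $\alpha$. The second is nondecreasing, and equals $\beta(\alpha\gamma)^p$ for $\alpha\in[0,1]$. By (4.1), both equal $\mu$ at $\alpha=1-\mu$. After rescaling,

$$\min_{\alpha\in\mathbb R}\ \max_{[0,\rho]}|\psi_\alpha|=\mu\rho,\qquad\text{attained at }\alpha=(1-\mu)\rho^{1-\gamma}.\tag{F.1}$$

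For (a), take $\rho_0=r$, $\alpha_k=(1-\mu)\rho_k^{1-\gamma}$ and $\rho_{k+1}=\rho_k(\mu+KM\rho_k)$. For small $Mr$, we have $\rho_k\le r\big(\frac{1+\mu}2\big)^k$. Proposition 1 and (F.1) give, by induction,

$$\|u(k)\|\le\rho_k\le\mu^kr\exp\Big(\frac{KM}{\mu}\sum_{j<k}\rho_j\Big)\le(1+CMr)\mu^kr.$$

For (b), take $I_0=[0,r]$ and $I_{t+1}=\psi_{\alpha_t}(I_t)$. Each $I_t$ contains $0$, and so contains $[0,s_t]$ or $[-s_t,0]$. By (F.1), $s_k\ge\mu^kr>\varepsilon$ for every schedule. Lemma 3 completes the proof. □
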